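# FINITE-VALUED LIPSCHITZIAN IMPLICIT FUNCTIONS FOR DEFINABLE GENERALIZED INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointbased coderivative criteria guarantee that the solution map of a parametric generalized inequality system is pseudo-Lipschitzian and metrically regular in Robinson's sense, but they do not produce an implicit function. We show that for semialgebraic systems, and more generally for systems definable in an o-minimal structure, an implicit function exists if it may take finitely many values. Precisely, a definable multifunction between Euclidean spaces with locally closed graph is pseudo-Lipschitzian if and only if it is locally parametrized by a finite-valued Lipschitzian multifunction. This is also equivalent to the Lipschitz continuity, in the Hausdorff distance, of its truncations by small balls. No convexity is assumed. Under the usual qualification condition, the implicit function theorem extends to strictly differentiable constraint systems on Banach spaces with a closed definable target set in finite dimensions. Examples show that definability cannot be dropped and that the number of values cannot be bounded in terms of the dimensions.

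2020 *Mathematics Subject Classification*: 49J53, 49J52, 90C31, 03C64.

*Key words and phrases*: Generalized inequality system, Implicit multifunction, Metric regularity in Robinson's sense, Pseudo-Lipschitzian property, Lipschitzian selection, o-minimal structure.

## 1. Introduction

We consider the parametric *generalized inequality system*

$$0\in F(x,y),\tag{1.1}$$

where $F$ is a multifunction, $x$ is the unknown and $y$ is a parameter. Two special cases are the constraint system

$$f(x,y)\in\Omega\tag{1.2}$$

and the generalized equation

$$0\in g(x,y)+Q(x),\tag{1.3}$$

which includes variational inequalities and complementarity problems. The *solution map* of (1.1) is

$$G(y)=\{x : 0\in F(x,y)\}.\tag{1.4}$$

Let $\omega_0=(x_0,y_0,0)\in\operatorname{gph}F$. In finite dimensions, and for a locally closed graph, the pointbased criterion

$$(0,y^*)\in D^*F(\omega_0)(z^*)\ \Longrightarrow\ y^*=0,\ z^*=0\tag{1.5}$$

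implies that $G$ is pseudo-Lipschitzian in the sense of Aubin [1]; see [20, 28]. Yen and Yao [29] derived from (1.5) the metric regularity of $G$ in the sense of Robinson [25]. Huy and Yao [14] extended their theorem to weakly compactly generated Asplund spaces under compactness assumptions. Other conditions for the two properties are given in [5, 12, 13, 15, 18].

Both properties are distance estimates. They say that each solution of one system is near some solution of a neighboring system. The classical implicit function theorem gives more, namely a consistent choice of these solutions. This suggests two questions.

1. Is a pseudo-Lipschitzian solution map locally a Lipschitzian multifunction?
2. Are its solutions carried by Lipschitzian implicit functions?

In finite dimensions both answers are positive when the values are closed and convex. For the first question see [27] and [9, Theorem 3E.3]. The second is then answered by the Steiner selection and the parametrization theorems in [2, Chapter 9] and [23]. Related selection theorems, again for convex values, appear in [8, 24]. Without convexity a truncation need not even be lower semicontinuous, and a metrically regular semialgebraic equation may have no continuous implicit function. Semialgebraic multifunctions are known to behave well at generic parameters [7, 11], but those results exclude the singular points where branches meet.

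The purpose of this paper is to answer both questions at *every* point, without convexity, for definable multifunctions with locally closed graph. We prove that if such a multifunction $G$ is pseudo-Lipschitzian, then its truncations by small balls are Lipschitzian. Moreover, near the reference point there is a Lipschitzian multifunction $R$, *with a bounded finite number of values*, such that

$$R(y,x)\subset G(y),\qquad x\in R(y,x)\ \text{ whenever } x\in G(y).$$

Each of these properties conversely implies the pseudo-Lipschitzian property. For a definable system satisfying (1.5), the same $R$ realizes Robinson's estimate:

$$\operatorname{dist}(x,R(y,x))\le c\operatorname{dist}(0,F(x,y)).$$

To our knowledge, even the existence of one finite-valued Lipschitzian selection is new for semialgebraic multifunctions. We obtain the optimal Lipschitz constant for the truncations, but do not estimate that of $R$. Without definability both questions have a negative answer, already under (1.5) with one unknown and two parameters.

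The construction of $R$ is an induction on the dimension of the values of $G$. We cut the values by transversal spheres, show that finitely many Lipschitzian families of spheres suffice, and glue the resulting parametrizations by taking unions.

Section 2 collects notation and facts from o-minimal geometry. Section 3 contains the main theorems, their proofs, the applications to (1.1)–(1.3), and the examples.

## 2. Preliminaries

The Euclidean norm is written $|\cdot|$, the closed unit ball is $B$, and $B_r(x)=x+rB$. Products of spaces carry the sum of the norms, written $\|\cdot\|$. We put $\operatorname{dist}(x,\emptyset)=\infty$.

The *contingent cone* $T(x;\Omega)$ to $\Omega\subset\mathbb R^n$ at $x\in\Omega$ consists of the limits of sequences $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. The *Mordukhovich normal cone* $N(x;\Omega)$ consists of the limits of vectors polar to $T(x_k;\Omega)$, where $x_k\to x$ in $\Omega$. The *coderivative* of a multifunction $\Phi$ is

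$$D^*\Phi(u,v)(v^*)=\{u^*:(u^*,-v^*)\in N((u,v);\operatorname{gph}\Phi)\}.$$

Let $h$ denote the Hausdorff distance. A multifunction is *Lipschitzian*, or *continuous*, if it has nonempty closed values and has that property with respect to $h$. It is *finite-valued* if there is an integer $k$ such that each value has at most $k$ points. The class of finite-valued Lipschitzian multifunctions is stable under finite unions and under Lipschitzian substitutions in the argument.

Throughout, *definable* means definable with parameters in a fixed o-minimal expansion of the real field. The reader may take it to mean semialgebraic. We use the following standard facts [10].

- Sets described by first-order formulas in definable data are definable. A definable multifunction has a definable selection on its domain.
- The domain of a definable map has a finite definable partition on whose members the map is continuous. A definable function on $(0,1)$ is $C^1$ and monotone on some interval $(0,t_0)$.
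- A definable set has finitely many connected components, and they are arcwise connected. The finite members of a definable family have bounded cardinality.
- If $E\ne\emptyset$ is definable, then $\dim(\operatorname{cl}E\setminus E)<\dim E$.

We also need Kurdyka's decomposition [16], in the version with parameters.

**Theorem 2.1.** ([17, Section 1]). *For every definable family $(E_a)$ of subsets of a finite-dimensional normed space there is an integer $N$ with the following property. Each $E_a$ is the union of at most $N$ definable sets, in each of which any two points $u,v$ can be joined by a piecewise $C^1$ arc of length at most $N\|u-v\|$.*

## 3. Main Results

**Definition 3.1.** Let $G:\mathbb R^m\rightrightarrows\mathbb R^n$ and $(y_0,x_0)\in\operatorname{gph}G$.

(a) $G$ is *pseudo-Lipschitzian* around $(y_0,x_0)$ with modulus $\ell>0$ if there are open neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that

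$$G(y)\cap U\subset G(y')+\ell|y-y'|B\qquad\forall y,y'\in V.\tag{3.1}$$

(b) The solution map (1.4) is *metrically regular in Robinson's sense* around $\omega_0$ if there are $c,\mu>0$ such that

$$\operatorname{dist}(x,G(y))\le c\operatorname{dist}(0,F(x,y))$$

for all $(x,y)$ near $(x_0,y_0)$ with $\operatorname{dist}(0,F(x,y))\le\mu$.

(c) A *finite parametrization* of $G$ on $V\times U$ is a finite-valued Lipschitzian multifunction $R:V\times U\rightrightarrows\mathbb R^n$ such that, for all $(y,x)\in V\times U$,

$$R(y,x)\subset G(y),\qquad\text{and}\qquad x\in G(y)\ \Longrightarrow\ x\in R(y,x).$$

By the Mordukhovich criterion [28, Theorem 9.40], a multifunction $G$ with locally closed graph has property (a) for some $\ell$ if and only if $D^*G(y_0,x_0)(0)=\{0\}$.

Our main result has a local and a global form.

**Theorem 3.2.** *Let $G:\mathbb R^m\rightrightarrows\mathbb R^n$ be definable, with graph locally closed around $(y_0,x_0)\in\operatorname{gph}G$. The following are equivalent:*

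(i) *$G$ is pseudo-Lipschitzian around $(y_0,x_0)$;*

(ii) *for every sufficiently small $r>0$, the multifunction $y\mapsto G(y)\cap B_r(x_0)$ is Lipschitzian on a neighborhood of $y_0$;*

(iii) *$G$ has a definable finite parametrization $R$ on a neighborhood of $(y_0,x_0)$, with $R(y_0,x_0)=\{x_0\}$.*

**Theorem 3.3.** *Every definable Lipschitzian multifunction $G:\mathbb R^m\rightrightarrows\mathbb R^n$ with compact values has a definable finite parametrization on $\mathbb R^m\times\mathbb R^n$.*

The proofs require several auxiliary results. The first converts (3.1) into information about tangents to a single value of $G$.

**Lemma 3.4.** *Suppose that (3.1) holds. If an arc $(y(t),x(t))$ in $\operatorname{gph}G\cap(V\times U)$ is differentiable at an interior point $t$, then for both signs*

$$\operatorname{dist}\big(\pm\dot x(t),\,T(x(t);G(y(t)))\big)\le\ell|\dot y(t)|.$$

*Proof.* For small $s>0$ choose $z_s\in G(y(t))$ with $|z_s-x(t\pm s)|\le\ell|y(t\pm s)-y(t)|$. The quotients $(z_s-x(t))/s$ are bounded. Each of their cluster points as $s\downarrow0$ is a tangent vector within $\ell|\dot y(t)|$ of $\pm\dot x(t)$. ∎

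**Proposition 3.5.** *Let $G$ be as in Theorem 3.2 and satisfy (3.1). Let $0<\theta<1$ and $L>\ell/\sqrt{1-\theta^2}$. For every sufficiently small $r>0$, the multifunction $y\mapsto G(y)\cap B_r(x_0)$ is Lipschitzian with constant $L$ on $B_{\theta r/\ell}(y_0)$.*

*Proof.* Assume $(y_0,x_0)=(0,0)$ and put $c=\ell/L<\sqrt{1-\theta^2}$. We first show that whenever $x\in G(y)$, $x\neq0$ is small and $\ell|y|\le\theta|x|$,

$$\langle x/|x|,v\rangle<-c\quad\text{for some unit vector }v\in T(x;G(y)).\tag{3.2}$$

Otherwise there is a definable $C^1$ curve $(y(t),x(t))$, $0<t<t_0$, of points violating (3.2), with $|x(t)|=t$ and $\ell|y(t)|\le\theta t$. By monotonicity and l'Hôpital's rule, $(\dot y(t),\dot x(t))$ has the same finite limit as $(y(t),x(t))/t$ when $t\downarrow0$. Lemma 3.4 therefore gives $v_t\in T(x(t);G(y(t)))$ with

$$\limsup_{t\downarrow0}|v_t+x(t)/t|\le\theta.$$

For small $t$ the cosine of the angle between $v_t$ and $-x(t)$ then exceeds $c$, a contradiction.

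Now let $r$ be small, $y,y'\in B_{\theta r/\ell}(0)$ and $x\in G(y)\cap B_r(0)$. Choose $x'\in G(y')$ so that $a=x'-x$ satisfies $|a|\le\ell|y-y'|<2r$. It suffices to find $z\in G(y')\cap B_r(0)$ with $|z-x|\le|a|/c$. Taking $(y,x)=(0,0)$ will also show that the truncations are nonempty.

We may assume $|x'|>r$. Let $z$ minimize

$$c|z-x'|+\max\{|z|-r,0\}$$

on the compact set $G(y')\cap B_{4r}(0)$. Comparison with $x'$ gives $|z|\le|x'|<3r$. If $|z|>r$, then (3.2) at $(y',z)$ provides a direction of descent. Hence $|z|\le r$.

Write $x'-z=se$ with $s>0$ and $|e|=1$, and put $u=x'/|x'|$. Then

$$cs\le|x'|-r\le\min\{s\langle u,e\rangle,\ \langle u,a\rangle\}.$$

Thus $\langle u,e\rangle\ge c$ and $s\le s_1:=\langle u,a\rangle/c$. Since $|e-u/c|^2\le c^{-2}-1$, we have

$$|a-s_1e|^2=|a|^2-\langle e,a\rangle^2+\langle e-u/c,a\rangle^2\le|a|^2/c^2.$$

The vector $z-x=a-se$ lies on the segment from $a$ to $a-s_1e$, so $|z-x|\le|a|/c$. ∎

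The multifunction $G(y)=\{\ell y\}\times\mathbb R$, $y\in\mathbb R$, shows that the bound $\ell/\sqrt{1-\theta^2}$ is optimal.

The next proposition will supply the centers and the radii of the cutting spheres.

**Proposition 3.6.** *Let $\rho:\mathbb R^m\times\mathbb R^k\to[0,\infty)$ be definable and Lipschitzian. Suppose that for some $\kappa>0$,*

$$\operatorname{diam}\Gamma\le\kappa\max_{x\in\Gamma}\rho(y,x)\quad\text{for every }y\text{ and every compact arc }\Gamma\subset\mathbb R^k.\tag{3.3}$$

*Then there are finitely many definable Lipschitzian maps $\sigma_j:\mathbb R^m\to\mathbb R^k$ such that*

$$\min_j|x-\sigma_j(y)|\le2\kappa\sqrt k\,\rho(y,x)\qquad\forall (y,x).$$

*Proof.* First let $\psi:\mathbb R^m\times\mathbb R^k\to\mathbb R$ be any definable function with Lipschitz constant $K$. We claim that there are finitely many definable Lipschitzian functions on $\mathbb R^m$ whose values at each $y$ include all local minimum values of $\psi(y,\cdot)$.

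Each local minimum value is a minimum over a rational ball. These values thus form a countable definable set, which is finite, with cardinality bounded in $y$. By definable choice they are given by finitely many functions $c(y)=\psi(y,x(y))$ on definable domains, where $x(y)$ is a definable local minimizer. After subdividing the domains, we may assume that $x(\cdot)$ is continuous and that each domain has the arc property of Theorem 2.1.

For fixed $y$ and all $y'$ in the same domain sufficiently close to $y$,

$$c(y')\ge\psi(y,x(y'))-K|y-y'|\ge c(y)-K|y-y'|.$$

Along an arc parametrized by length, the continuous function $c$ therefore has lower right Dini derivative at least $-K$. Traversing arcs in both directions shows that $c$ is Lipschitzian on its domain, with constant $KN$. The function $y\mapsto\inf_{y'}\{c(y')+KN|y-y'|\}$ is a definable Lipschitzian extension of $c$. This proves the claim.

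Apply the claim to

$$\psi_i(y,x)=x_i+2\kappa\rho(y,x),\qquad i=1,\dots,k,$$

and call the resulting functions $c_{il}$. Fix $(y,x)$ and put $\rho_0=\rho(y,x)$. Let $C$ be the component containing $x$ of the closed set $\{z:\psi_i(y,z)\le\psi_i(y,x)\}$. On $C$ we have

$$\kappa\rho(y,z)\le\kappa\rho_0+\tfrac12|z-x|.$$

By (3.3), an arc in $C$ that starts at $x$ and has diameter $D$ satisfies $D\le\kappa\rho_0+D/2$. Hence $C$ is a compact subset of $B_{2\kappa\rho_0}(x)$.

The sublevel set has finitely many components, so a minimizer of $\psi_i(y,\cdot)$ on $C$ is a local minimizer on $\mathbb R^k$. Its value lies within $2\kappa\rho_0$ of $x_i$. Thus $|x_i-c_{il}(y)|\le2\kappa\rho_0$ for some $l$. Take for the $\sigma_j$ all the maps $(c_{1l_1},\dots,c_{kl_k})$. ∎

We now show how to glue parametrizations that are valid for only some of the parameters.

**Proposition 3.7.** *Let $G$ be as in Theorem 3.3. Suppose that we are given $\delta>0$ and finitely many pairs $(R_i,p_i)$, where $R_i:\mathbb R^m\times\mathbb R^n\rightrightarrows\mathbb R^n$ is finite-valued, $p_i:\mathbb R^m\to\mathbb R^n$, and both are definable and Lipschitzian. Assume that for every $(y,x)\in\operatorname{gph}G$ there is $i$ such that $x\in R_i(y,x)$ and*

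$$R_i(y',\mathbb R^n)\subset G(y')\quad\text{whenever }|y'-y|\le\delta|x-p_i(y)|.\tag{3.4}$$

*Then $G$ has a definable finite parametrization on $\mathbb R^m\times\mathbb R^n$.*

*Proof.* Put $D_i=\{y:R_i(y,\mathbb R^n)\subset G(y)\}$. Let $\pi_i(y,\cdot)$ be the metric projection onto the closed ball with center $p_i(y)$ and radius $\delta^{-1}\operatorname{dist}(y,\mathbb R^m\setminus D_i)$. If $D_i=\mathbb R^m$, this is the identity. The map $\pi_i$ is Lipschitzian in both variables jointly. Define

$$\widetilde R_i(y,u)=R_i(y,\pi_i(y,u)),\qquad P(y,u)=\bigcup_{i:\,y\in D_i}\widetilde R_i(y,u),\qquad S(y)=\bigcup_iR_i(y,p_i(y)).$$

Let $L\ge1$ be a common Lipschitz constant of $G$, $S$ and all $R_i$, $\widetilde R_i$. Clearly $P(y,u)\subset G(y)$. For $z\in G(y)$, the index given by the hypothesis satisfies $y\in D_i$, $\pi_i(y,z)=z$ and $z\in\widetilde R_i(y,z)$. Consequently

$$\operatorname{dist}(z,P(y,u))\le L|z-u|\qquad\forall z\in G(y),\ u\in\mathbb R^n.\tag{3.5}$$

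Set

$$R(y,x)=\bigcup\{P(y,u):u\in\{x\}\cup S(y)\}.$$

This multifunction is definable and finite-valued, and $R(y,x)\subset G(y)$. By (3.5), $R(y,x)$ is nonempty, and it contains $x$ if $x\in G(y)$.

It remains to prove that $R$ is Lipschitzian. Put $\Delta=|y-y'|+|x-x'|$ and take $z\in R(y,x)$. Thus $z\in\widetilde R_i(y,u)$ for some $i$ with $y\in D_i$ and some $u\in\{x\}\cup S(y)$.

*Case 1: $y'\in D_i$.* Choose $u'\in\{x'\}\cup S(y')$ with $|u-u'|\le L\Delta$. The set $\widetilde R_i(y',u')\subset R(y',x')$ has a point within $L(1+L)\Delta$ of $z$.

*Case 2: $y'\notin D_i$.* Then $|\pi_i(y,u)-p_i(y)|\le\Delta/\delta$, so $\operatorname{dist}(z,S(y))\le L\Delta/\delta$. Choose $u'\in S(y')$ and $z'\in G(y')$ with

$$|z-u'|\le L(1+1/\delta)\Delta,\qquad|z-z'|\le L\Delta.$$

Since $P(y',u')\subset R(y',x')$, inequality (3.5) gives

$$\operatorname{dist}(z,R(y',x'))\le L\Delta+L^2(2+1/\delta)\Delta.$$

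Interchanging $(y,x)$ and $(y',x')$ completes the proof. ∎

In the next three statements, $G$ is as in Theorem 3.3 and has Lipschitz constant $1$. For $w=(y,p,r)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$, consider the spherical slice

$$\Sigma(w)=\{x\in G(y):|x-p|=r\}.$$

Let $0<\varepsilon<1$. Call a triple $(y,p,x)$ with $x\in G(y)\setminus\{p\}$ *critical* if, for at least one of the two signs,

$$\pm\Big\langle\frac{x-p}{|x-p|},v\Big\rangle\le\varepsilon|v|\qquad\forall v\in T(x;G(y)).$$

Let $\beta(w)$ be the distance from $w$ to the set

$$\{(y,p,r):r\le0\}\ \cup\ \{(y,p,|x-p|):(y,p,x)\text{ is critical}\},$$

and put

$$W=\{w:\beta(w)>0,\ \Sigma(w)\ne\emptyset\}.$$

Thus $\beta(w)$ measures how far the parameter and the sphere can move before the sphere ceases to be transversal to $G(y)$. All these objects are definable, jointly with $\varepsilon$.

**Lemma 3.8.** *If $\|w-w'\|<\beta(w')$, then*

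$$\Sigma(w)\subset\Sigma(w')+\tfrac2\varepsilon\|w-w'\|B.\tag{3.6}$$

*The set $W$ is a union of components of the open set $\{\beta>0\}$. Moreover, $\dim\Sigma(w)<\dim G(y)$ for every $w=(y,p,r)\in W$.*

*Proof.* Let $w'=(y',p',r')$ and $x\in\Sigma(w)$. Choose $\tilde x\in G(y')$ with $|\tilde x-x|\le|y-y'|$. Put $\varphi(z)=\big||z-p'|-r'\big|$, and let $z$ minimize $\varphi(z)+\varepsilon|z-\tilde x|$ on $G(y')$. Then

$$\varphi(z)+\varepsilon|z-\tilde x|\le\varphi(\tilde x)\le\|w-w'\|<\beta(w').$$

It follows that $z\ne p'$ and that $(y',p',z)$ is not critical. If $\varphi(z)>0$, the first-order condition at the minimizer would make this triple critical. Hence $z\in\Sigma(w')$ and $|z-x|\le(1+1/\varepsilon)\|w-w'\|$, which proves (3.6).

By (3.6), nonemptiness of $\Sigma$ is locally constant on $\{\beta>0\}$. This gives the second assertion.

Finally, let $w\in W$. At every $x\in\Sigma(w)$ there is a tangent vector $v$ to $G(y)$ with $\langle x-p,v\rangle>0$. Thus $\Sigma(w)\subset\operatorname{cl}E\setminus E$ for $E=G(y)\setminus\Sigma(w)$, and the dimension inequality follows. ∎

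The next estimate is a variant of Yomdin's theorem on near-critical values [30].

**Lemma 3.9.** *There is $C_0\ge1$, independent of $\varepsilon$, such that for all $y$, $p$ and $0\le r_1\le r_2$,*

$$r_2-r_1\le C_0\Big(\varepsilon r_2+\max_{r_1\le r\le r_2}\beta(y,p,r)\Big).\tag{3.7}$$

*Proof.* Along a piecewise $C^1$ arc of critical triples, Lemma 3.4 applied with both signs gives

$$\Big|\Big\langle\frac{x-p}{|x-p|},\dot x\Big\rangle\Big|\le\varepsilon(|\dot x|+|\dot y|)+|\dot y|.$$

Hence, along such an arc,

$$\Big|\frac d{dt}|x-p|\Big|\le\varepsilon|\dot x|+2|\dot y|+|\dot p|.\tag{3.8}$$

Now fix $y,p,r_1,r_2$. We may assume that the maximum in (3.7) is less than $r_2$. Let $\tau\le r_2$ exceed this maximum. For each $r\in[r_1,r_2]$, either $r<\tau$, or there is a critical triple $(y',p',x')$ with

$$|y'-y|+|p'-p|+\big||x'-p'|-r\big|<\tau.$$

In the latter case, each of the three components of

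$$\Big(\frac{y'-y}\tau,\ \frac{p'-p}\tau,\ \frac{x'-p}{2r_2}\Big)$$

has norm at most $1$. The sets of all rescaled critical triples with this property form a definable family indexed by $(\varepsilon,y,p,r_2,\tau)$.

By Theorem 2.1, each such set splits into at most $N$ pieces whose points are joined by arcs of length at most $6N$. By (3.8), the radius $|x'-p'|$ varies by at most $12N(\varepsilon r_2+\tau)$ on each piece. So $[r_1,r_2]$ is covered by $[0,\tau]$ and $N$ intervals of length $14N(\varepsilon r_2+\tau)$. Letting $\tau$ decrease to the maximum gives (3.7) with $C_0=14N^2+1$. ∎

From now on we fix $\varepsilon=1/(32C_0)$. Then (3.7) yields

$$\max_{0\le r\le t}\beta(y,p,r)\ge31\varepsilon t\qquad\forall y,\ p,\ t>0.\tag{3.9}$$

For $\eta>0$ put $W_\eta=\{(y,p,r)\in W:\beta(y,p,r)\ge\eta r\}$.

**Proposition 3.10.** *There are $\eta,\delta\in(0,1)$ and finitely many definable Lipschitzian maps $p_i:\mathbb R^m\to\mathbb R^n$ and $a_i,b_i:\mathbb R^m\to\mathbb R$ with the following property. For every $(y,x)\in\operatorname{gph}G$ there is $i$ such that either $x=p_i(y)$, or both of the following hold:*

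(a) *$a_i(y)\le|x-p_i(y)|\le b_i(y)$;*

(b) *if $|y'-y|\le\delta|x-p_i(y)|$, then $0\le a_i(y')<b_i(y')$, and $(y',p_i(y'),r)\in W_\eta$ for every positive $r\in[a_i(y'),b_i(y')]$.*

*Proof.* **Step 1: the centers.** Define

$$\Theta(y,x,t)=\max_{|v|\le1}\beta(y,x+tv,t|v|),\qquad E=\{(y,x,t):t>0,\ \Theta(y,x,t)\le\varepsilon t\}.$$

The maximum runs over all spheres through $x$ of radius at most $t$. We claim that there are $C_1\ge1$ and finitely many definable Lipschitzian maps $\sigma_j:\mathbb R^m\to\mathbb R^n$ such that

$$\min_j|x-\sigma_j(y)|\le C_1t\qquad\forall(y,x,t)\in E.\tag{3.10}$$

If $E=\emptyset$, take $\sigma_1=0$. Assume $E\ne\emptyset$. For an arc in $E$, denote by $\Lambda$ the length of its projection onto the variables $(y,t)$.

Consider an arc in $E$ that starts at $(y,x,t)$ and ends at a point whose middle component is at distance $t$ from $x$. By (3.9) there is $r\in[0,t]$ with $\beta(y,x,r)\ge31\varepsilon t$. The arc contains a point $(y',x',t')$ with $|x'-x|=r$. Therefore

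$$31\varepsilon t\le\Theta(y,x',t)\le\varepsilon t'+|y-y'|+2|t-t'|\le\varepsilon t+3\Lambda,$$

and in particular $t\le\Lambda/\varepsilon$.

On any compact arc in $E$ the variable $t$ is bounded away from zero. We can thus cut the arc successively into finitely many arcs of the kind just considered, and a last arc on which $x$ moves by at most $\max t$. Consequently its endpoints satisfy

$$|x_{\rm end}-x_{\rm start}|\le\Lambda/\varepsilon+\max t.\tag{3.11}$$

Now put

$$\rho(y,x)=\inf\{|y-y'|+|x-x'|+t:(y',x',t)\in E\}.$$

This function is definable and Lipschitzian. To verify (3.3), let $\Gamma$ be a compact arc of diameter $D$, let $\bar x\in\Gamma$, and suppose that $\rho(y,\cdot)<\tau$ on $\Gamma$. Consider the points $(y',x',t)\in E$ for which each component of

$$\Big(\frac{y'-y}\tau,\ \frac{x'-\bar x}{D+\tau},\ \frac t\tau\Big)$$

has norm at most $1$. The rescaled points form a definable family of sets indexed by $(y,\bar x,D,\tau)$. Theorem 2.1 splits our set into at most $N$ pieces, in each of which any two points are joined by an arc with $\Lambda\le6N\tau$.

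By (3.11), the $x'$-projection of each piece has diameter at most $(1+6N/\varepsilon)\tau$. The $\tau$-neighborhoods of these projections cover the connected set $\Gamma$, so

$$D\le N(3+6N/\varepsilon)\tau.$$

Thus (3.3) holds. Since $\rho(y,x)\le t$ on $E$, Proposition 3.6 gives (3.10).

**Step 2: the radii.** For each $j$, consider

$$\rho_j(y,r)=\beta(y,\sigma_j(y),|r|)+\varepsilon|r|,\qquad r\in\mathbb R.$$

Splitting an interval at $0$ and using (3.7), we see that $\rho_j$ satisfies (3.3) with $\kappa=4C_0$. Proposition 3.6 gives finitely many definable Lipschitzian functions of $y$. If $r>0$ and $\beta(y,\sigma_j(y),r)\le\varepsilon r$, one of their values is within $16C_0\varepsilon r=r/2$ of $r$.

Take the absolute values of these functions for all $j$. Add the zero function and the function $y\mapsto\max_j\max_{x\in G(y)}|x-\sigma_j(y)|$. Arranging them pointwise in increasing order, we obtain definable Lipschitzian functions $0=s_0\le s_1\le\dots\le s_\nu$ such that, for all $j$, $y$ and $r>0$,

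$$\text{if no }s_l(y)\text{ lies in }[r/2,2r],\text{ then }\beta(y,\sigma_j(y),r)>\varepsilon r.\tag{3.12}$$

**Step 3: the families of spheres.** Let $K$ be a common Lipschitz constant of the $\sigma_j$ and the $s_l$. Put

$$\gamma=\frac{\varepsilon}{8C_1},\qquad\mu=\frac\gamma8,\qquad\eta=\frac\gamma6,\qquad\delta=\frac{\gamma}{12(1+10K)}.$$

Choose a finite $\mu$-dense subset $\mathcal N$ of $6B\times[0,2]$. The triples $(p_i,a_i,b_i)$ are

$$(\sigma_j,\ 3s_l,\ s_{l+1}/3)\qquad\text{and}\qquad(\sigma_j+s_lv,\ (\alpha-\mu)s_l,\ (\alpha+\mu)s_l),$$

for all admissible $j,l$ and all $(v,\alpha)\in\mathcal N$.

Let $(y,x)\in\operatorname{gph}G$, and choose $j$ minimizing $d=|x-\sigma_j(y)|$. If $d=0$ there is nothing to prove, so assume $d>0$.

*Case 1: no $s_l(y)$ lies in $[d/4,4d]$.* Since $s_0=0$ and $s_\nu(y)\ge d$, there is $l$ with $s_l(y)<d/4$ and $s_{l+1}(y)>4d$. Take the triple $(\sigma_j,3s_l,s_{l+1}/3)$. For $|y'-y|\le\delta d$ we have

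$$3s_l(y')<d<s_{l+1}(y')/3.$$

This proves (a). It also shows that the pairs $(y',r)$ occurring in (b) form a connected set. By (3.12), $\beta(y',\sigma_j(y'),r)>\varepsilon r\ge\eta r$ on that set. The slice corresponding to $(y,d)$ contains $x$, so all these slices are nonempty by Lemma 3.8. This proves (b).

*Case 2: $s:=s_l(y)\in[d/4,4d]$ for some $l$.* By (3.10), $(y,x,d/(2C_1))\notin E$. Hence there is $p$ such that

$$|x-p|\le d/2\le2s,\qquad\beta(\bar w)>\gamma s,\quad\text{where }\bar w=(y,p,|x-p|).$$

In particular $\bar w\in W$ and $|p-\sigma_j(y)|\le6s$. Choose $(v,\alpha)\in\mathcal N$ with

$$|p-\sigma_j(y)-sv|+\big||x-p|-\alpha s\big|\le\mu s,$$

and take the corresponding triple of the second kind. Then (a) holds, and $|x-p_i(y)|\le3s$.

Let $|y'-y|\le3\delta s$ and $|\alpha'-\alpha|\le\mu$. The point $w'=(y',p_i(y'),\alpha's_l(y'))$ satisfies

$$\|w'-\bar w\|\le2\mu s+(1+10K)|y'-y|\le\gamma s/2.$$

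By Lemma 3.8, $w'\in W$. Moreover, $\beta(w')\ge\gamma s/2$, and the radius $\alpha's_l(y')$ lies in $(0,3s]$. Hence $w'\in W_\eta$, and (b) follows. ∎

**Remark 3.11.** The curve argument in Proposition 3.5 is of the kind used to prove that tame maps are semismooth [4]. The centers $\sigma_j(y)$ play a role similar to that of the zero-dimensional strata of a Lipschitz stratification [21]; here they must also depend on $y$ in a Lipschitzian way. Gluing by unions is suggested by the vanishing of the homotopy groups of the space of finite subsets of a connected polyhedron; compare [6].

*Proof of Theorem 3.3.* We use induction on $d_G=\max_y\dim G(y)$, for all $m$ simultaneously. If $d_G=0$, take $R(y,x)=G(y)$.

Let $d_G\ge1$. After rescaling $y$, we may assume that $G$ has Lipschitz constant $1$. Take $\eta,\delta,p_i,a_i,b_i$ from Proposition 3.10.

We first extend the slices over $W_\eta$ to all $w=(y,p,r)$ by shrinking them toward their centers. For $w\in W$ put $\lambda(w)=\min\{r,\beta(w)/\eta\}$, and define

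$$\widehat G(w)=\begin{cases}p+\dfrac{\lambda(w)}r\,(\Sigma(w)-p),&w\in W,\\[2mm]\{p\},&w\notin W.\end{cases}$$

This multifunction is definable and equals $\Sigma$ on $W_\eta$. Its values are nonempty and compact, and have dimension less than $d_G$ by Lemma 3.8.

Let us check that $\widehat G$ is Lipschitzian. Let $\beta_+$ be the distance to the complement of $W$. By Lemma 3.8, $\beta_+=\beta$ on $W$. Hence $h(\widehat G(w),\{p\})\le\beta_+(w)/\eta$ for all $w$. Put $\Delta=\|w-w'\|$.

If $\Delta\ge\min\{\beta_+(w),\beta_+(w')\}$, then $\beta_+(w)+\beta_+(w')\le3\Delta$, so

$$h(\widehat G(w),\widehat G(w'))\le(1+3/\eta)\Delta.$$

Otherwise $w,w'\in W$, and (3.6) gives $h(\Sigma(w),\Sigma(w'))\le2\Delta/\varepsilon$. We also have $|\lambda(w)-\lambda(w')|\le\Delta/\eta$ and $\lambda(w)\le r$. The inequality $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$ now gives

$$h(\widehat G(w),\widehat G(w'))\le\big(1+1/\eta+2(1+2/\varepsilon)\big)\Delta.$$

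By the induction hypothesis, $\widehat G$ has a definable finite parametrization $\widehat R$. Put

$$r_i(y,x)=\min\{b_i(y),\max\{a_i(y),|x-p_i(y)|\}\},$$

$$R_i(y,x)=\widehat R\big((y,p_i(y),r_i(y,x)),\,x\big),\qquad R_i^0(y,x)=\{p_i(y)\}.$$

We verify the hypothesis of Proposition 3.7 for the pairs $(R_i,p_i)$ and $(R_i^0,p_i)$. Let $(y,x)\in\operatorname{gph}G$, and take $i$ from Proposition 3.10. If $x=p_i(y)$, the pair $(R_i^0,p_i)$ has the required property, because (3.4) then concerns only $y'=y$.

Otherwise $r_i(y,x)=|x-p_i(y)|>0$ and $w=(y,p_i(y),r_i(y,x))\in W_\eta$. Thus $x\in\Sigma(w)=\widehat G(w)$, and so $x\in R_i(y,x)$. To check (3.4), let $|y'-y|\le\delta|x-p_i(y)|$ and $x'\in\mathbb R^n$. If $r_i(y',x')>0$, property (b) shows that $R_i(y',x')$ lies in a slice of $G(y')$. If $r_i(y',x')=0$, then $R_i(y',x')=\{p_i(y')\}$ and $a_i(y')=0$. By (b), the closed set $G(y')$ then meets arbitrarily small spheres centered at $p_i(y')$, so it contains $p_i(y')$.

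Hence (3.4) holds, and Proposition 3.7 completes the induction. ∎

*Proof of Theorem 3.2.* Proposition 3.5 gives (i)$\Rightarrow$(ii). If (iii) holds with Lipschitz constant $L$, then for nearby $x\in G(y)$ and $y'$,

$$x\in R(y,x)\subset G(y')+L|y-y'|B.$$

This is (i).

Assume (ii). Fix a small $r$ and a closed ball $V$ centered at $y_0$ on which the truncation is Lipschitzian. Compose the truncation with the metric projection onto $V$, and apply Theorem 3.3. We obtain a definable finite parametrization $R_1$ of $G$ on $V\times B_r(x_0)$.

Choose $a>0$ with $R_1(y_0,x_0)\cap B_{5a}(x_0)=\{x_0\}$. For $(y,x)$ near $(y_0,x_0)$, the set $R_1(y,x)$ meets $B_a(x_0)$, and its remaining points lie outside $B_{4a}(x_0)$. A point of $B_a(x_0)$ therefore has all its nearest points in $R_1(y,x)$ inside $B_a(x_0)$. It follows that $R(y,x)=R_1(y,x)\cap B_a(x_0)$ is Lipschitzian near $(y_0,x_0)$ and satisfies (iii). ∎

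For definable systems, the next corollary strengthens the conclusion of [29] and [14, Corollary 3.8].

**Corollary 3.12.** *Let $F:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^q$ be definable, with graph locally closed around $\omega_0=(x_0,y_0,0)\in\operatorname{gph}F$. Let $G$ be given by (1.4). The following are equivalent:*

(i) *$G$ is pseudo-Lipschitzian around $(y_0,x_0)$ and metrically regular in Robinson's sense around $\omega_0$;*

(ii) *on a neighborhood of $(y_0,x_0)$ there is a finite-valued Lipschitzian multifunction $R$ such that, for some $c>0$,*

$$R(y,x)\subset G(y),\qquad\operatorname{dist}(x,R(y,x))\le c\operatorname{dist}(0,F(x,y)).$$

*Both statements hold under the pointbased criterion (1.5).*

*Proof.* Statement (ii) contains Robinson's estimate. It also makes $R$ a finite parametrization, so it implies (i).

Assume (i), and take $R$ from Theorem 3.2, with Lipschitz constant $L$. For $(y,x)$ near $(y_0,x_0)$, the set $G(y)$ has a point $z$ nearest to $x$, and $z$ is close to $x_0$. Since $z\in R(y,z)$,

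$$\operatorname{dist}(x,R(y,x))\le(1+L)\operatorname{dist}(x,G(y)).$$

This gives (ii) when $\operatorname{dist}(0,F(x,y))\le\mu$. The left side is locally bounded, so enlarging $c$ covers the remaining points.

Finally, (1.5) is the Mordukhovich criterion for $(y,z)\mapsto\{x:z\in F(x,y)\}$. This multifunction is therefore pseudo-Lipschitzian around $((y_0,0),x_0)$. Comparing the parameters $(y,0)$ and $(y',0)$ gives the first property in (i). Comparing $(y,z)$ and $(y,0)$ gives the second. ∎

In the following result neither $f$ nor its solution map is assumed definable.

**Corollary 3.13.** *Let $X$ be a Banach space, $Y$ a metric space, and $\Omega\subset\mathbb R^q$ a closed definable set. Let $f:X\times Y\to\mathbb R^q$ be Lipschitzian near $(x_0,y_0)$, with $z_0=f(x_0,y_0)\in\Omega$. Suppose that there is a bounded linear operator $A:X\to\mathbb R^q$ such that, for every $\tau>0$,*

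$$|f(x,y)-f(x',y)-A(x-x')|\le\tau\|x-x'\|$$

*for all $x,x'$ near $x_0$ and $y$ near $y_0$. Assume that*

$$N(z_0;\Omega)\cap\ker A^*=\{0\}.\tag{3.13}$$

*Then there are $c>0$ and a finite-valued Lipschitzian multifunction $R$, defined near $(y_0,x_0)$ with values in $X$, such that $R(y_0,x_0)=\{x_0\}$ and*

$$f(u,y)\in\Omega\quad\forall u\in R(y,x),\qquad\operatorname{dist}(x,R(y,x))\le c\operatorname{dist}(f(x,y),\Omega).$$

*Proof.* We combine Theorem 3.2 with Robinson's linearization scheme [26] and the fixed point estimates of [19, 22]. Choose a finite-dimensional subspace $X_0\subset X$ with $A(X_0)=A(X)$, and identify it with a Euclidean space. The multifunction

$$H(z)=\{e\in X_0:z+Ae\in\Omega\}$$

is definable and has closed graph. The normals to its graph at $(z_0,0)$ are the pairs $(v,(A|_{X_0})^*v)$ with $v\in N(z_0;\Omega)$. By (3.13) and the Mordukhovich criterion, $H$ is pseudo-Lipschitzian there.

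Apply Theorem 3.2 to $H$, and set the second argument of the parametrization equal to $0$. On a closed ball $Z$ centered at $z_0$ we obtain a definable finite-valued Lipschitzian multifunction $S$ with

$$S(z)\subset H(z),\qquad S(z_0)=\{0\},\qquad0\in S(z)\ \text{ for }z\in\Omega\cap Z.$$

Extend $S$ to $\mathbb R^q$ by projecting onto $Z$. If $S$ has at most $k_0$ values, then $\rho(z,e)=\operatorname{dist}(e,S(z))$ satisfies (3.3) with $\kappa=2k_0$. By Proposition 3.6, there are Lipschitzian maps $\sigma_1,\dots,\sigma_k$ with $S(z)\subset\{\sigma_1(z),\dots,\sigma_k(z)\}$. Let $L>0$ be a common Lipschitz constant of $S$ and these maps, and put $\tau=1/(2L)$.

Write $g_{x,y}(e)=f(x+e,y)-Ae$. Choose $a>0$ with $B_{2\tau a}(z_0)\subset Z$, and a neighborhood of $(x_0,y_0)$, so that $g_{x,y}$ has Lipschitz constant $\tau$ on $B_a(0)\subset X_0$ and $|f(x,y)-z_0|\le\tau a$. Then $\Phi_{x,y}=S\circ g_{x,y}$ maps $B_a(0)$ into itself and has Lipschitz constant $1/2$. Iterating nearest points shows that its fixed point set $P(x,y)$ is nonempty and that

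$$\operatorname{dist}(e,P(x,y))\le2\operatorname{dist}(e,\Phi_{x,y}(e))\qquad\forall e\in B_a(0).\tag{3.14}$$

Since $f$ is Lipschitzian, applying (3.14) to $e\in P(x',y')$ shows that $P$ is Lipschitzian. Each point of $P(x,y)$ is fixed by one of the contractions $\sigma_j\circ g_{x,y}$, so $P(x,y)$ has at most $k$ points. Each $e\in P(x,y)$ lies in $H(g_{x,y}(e))$, which means that $f(x+e,y)\in\Omega$.

A point of $\Omega$ nearest to $f(x,y)$ lies in $Z$. Hence (3.14) gives

$$\operatorname{dist}(0,P(x,y))\le2L\operatorname{dist}(f(x,y),\Omega).$$

Finally, $e\in P(x_0,y_0)$ implies $|e|\le|e|/2$, so $P(x_0,y_0)=\{0\}$. Take $R(y,x)=x+P(x,y)$. ∎

Corollary 3.13 covers (1.3) in finite dimensions when $g$ is $C^1$, $Q$ is definable with closed graph, and (3.13) holds for $f(x,y)=(x,-g(x,y))$ and $\Omega=\operatorname{gph}Q$. In particular, $Q$ may be the normal cone mapping of any closed convex semialgebraic set.

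A surjective matrix has a nonsingular maximal minor. The next corollary is a nonsmooth counterpart of this fact.

**Corollary 3.14.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous and definable. Suppose that $f$ is metrically regular around $x_0$, that is, $f^{-1}$ is pseudo-Lipschitzian around $(f(x_0),x_0)$. Then $x_0$ belongs to a compact definable set $M$ of dimension $m$ such that $f(M)$ is a neighborhood of $f(x_0)$ and $(f|_M)^{-1}$ is finite-valued and Lipschitzian on $f(M)$.*

*Proof.* Apply Theorem 3.2 to $f^{-1}$, and put $M=\bigcup_{y\in V}R(y,x_0)$ for a small closed ball $V$ centered at $f(x_0)$. Then $M$ is compact, $f(M)=V$ and $(f|_M)^{-1}=R(\cdot,x_0)$. Since $f|_M$ has finite fibers, $\dim M=m$. ∎

We close with three examples. In them $\mathbb R^2$ is identified with $\mathbb C$ when convenient.

**Example 3.15** (*definability cannot be dropped*). Put $r_j=2^{-j}$ for $j\ge1$. On the disjoint open annuli $A_j=\{y\in\mathbb C:\big||y|-r_j\big|<r_j/4\}$ define

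$$G(y)=\Big\{x\in\mathbb R:\operatorname{dist}\big(x,\ r_j(\arg y+2\pi\mathbb Z)\big)\ge\tfrac14r_j-\big||y|-r_j\big|\Big\}.$$

Put $G(y)=\mathbb R$ for all other $y$. Within $A_j$, the endpoints of the gaps of $G(y)$ are locally Lipschitzian in $y$ with constant $3$. Also $h(G(y),\mathbb R)=\operatorname{dist}(y,\mathbb C\setminus A_j)$. Hence $G$ is Lipschitzian on $\mathbb C$ with constant $3$, and its graph is closed.

This $G$ is the solution map of (1.1) for $F(x,y)=x-G(y)$. Since $(y,z)\mapsto z+G(y)$ is Lipschitzian, (1.5) holds at every solution.

Nevertheless, *no neighborhood of $0$ carries a continuous multifunction $H$ with compact values $H(y)\subset G(y)$*. Indeed, $s(y)=\max H(y)$ would be continuous. For large $j$, the function

$$\varphi\mapsto s(r_je^{i\varphi})/r_j-\varphi$$

drops by $2\pi$ between $\varphi=0$ and $\varphi=2\pi$, so it takes a value in $2\pi\mathbb Z$. There $s(y)$ is the midpoint of a gap of $G(y)$, a contradiction. Thus statement (ii) of Theorem 3.2 fails, and $G$ has no finite parametrization near $(0,0)$.

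Theorem 3.3 also fails without definability. The multifunction $G_1(y)=\{e^{ix}:x\in G(y)\}$ is Lipschitzian with compact values. For $y=r_je^{i\varphi}$ its value consists of the $2^j$ disjoint arcs $I(\varphi+2\pi l)$, $0\le l<2^j$, where

$$I(\varphi)=\{e^{ir_jt}:\varphi+\tfrac14\le t\le\varphi+2\pi-\tfrac14\}.$$

Let $H(y)\subset G_1(y)$ be continuous near $0$. For large $j$, the set of $\varphi\in\mathbb R$ for which $H(r_je^{i\varphi})$ meets $I(\varphi)$ is nonempty, open and closed. Hence $H(r_j)$ meets all $2^j$ arcs. Letting $j\to\infty$ shows that $H(0)$ is the whole unit circle.

**Example 3.16** (*the number of values is not bounded by the dimensions*). Consider the winding map $f(x)=x^k/|x|^{k-1}$ on $\mathbb C$, with $f(0)=0$; see, e.g., [3]. Its inverse $G=f^{-1}$ is semialgebraic and Lipschitzian. One turn of $y$ around $0$ permutes the $k$ points of $G(y)$ cyclically. By the connectedness argument of Example 3.15, every continuous $H$ with $H(y)\subset G(y)$ equals $G$ near $0$. So every finite parametrization near the origin has values with $k$ points.

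**Example 3.17** (*Hölder continuity is not enough*). For an integer $k\ge1$, define a semialgebraic multifunction on the unit disk by

$$G(0)=[-1,1]\times\{0\},\qquad G(y)=G(0)\cup\{(y_1/|y|,\ |y|^k)\}\quad(y\ne0).$$

For $y\ne y'$ and $r=\max\{|y|,|y'|\}$,

$$h(G(y),G(y'))\le\min\{r^k,\ (k+2)|y-y'|/r\}\le(k+2)|y-y'|^{k/(k+1)}.$$

Suppose that $H$ is continuous near $0$ and that $G(y)\cap U\subset H(y)\subset G(y)\cap B_{1/2}(0)$ for some neighborhood $U$ of the origin. On a small circle $|y|=r$, the set where $H(y)$ contains the isolated point of $G(y)$ is open and closed. It contains $(0,r)$ but not $(r,0)$, a contradiction. Thus the implication (i)$\Rightarrow$(ii) of Theorem 3.2 has no analogue for any Hölder exponent below $1$.

## References

1. J.-P. Aubin, Lipschitz behavior of solutions to convex minimization problems, *Math. Oper. Res.*, **9** (1984), 87-111.

2. J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

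3. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.*, **9** (1999), 1092-1127.

4. J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, *Math. Program.*, **117** (2009), 5-19.

5. N. D. Cuong and A. Y. Kruger, Uniform regularity of set-valued mappings and stability of implicit multifunctions, *J. Nonsmooth Anal. Optim.*, **2** (2021), arXiv:2001.07609.

6. D. Curtis and Nguyen To Nhu, Hyperspaces of finite subsets which are homeomorphic to $\aleph_0$-dimensional linear metric spaces, *Topology Appl.*, **19** (1985), 251-260.

7. A. Daniilidis and C. H. J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, *J. London Math. Soc.*, **83** (2011), 637-658.

8. A. L. Dontchev, A local selection theorem for metrically regular mappings, *J. Convex Anal.*, **11** (2004), 81-94.

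9. A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

10. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

11. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, **26** (2016), 513-534.

12. H. Gfrerer and B. S. Mordukhovich, Robinson stability of parametric constraint systems via variational analysis, *SIAM J. Optim.*, **27** (2017), 438-465.

13. H. Gfrerer and J. V. Outrata, On Lipschitzian properties of implicit multifunctions, *SIAM J. Optim.*, **26** (2016), 2160-2189.

14. N. Q. Huy and J.-C. Yao, Metric regularity of parametric generalized inequality systems, *Taiwanese J. Math.*, **14** (2010), 2107-2123.

15. A. D. Ioffe, *Variational Analysis of Regular Mappings*, Springer, Cham, 2017.

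16. K. Kurdyka, On a subanalytic stratification satisfying a Whitney property with exponent 1, in: *Real Algebraic Geometry*, Lecture Notes in Math. 1524, Springer, Berlin, 1992, 316-322.

17. K. Kurdyka and A. Parusiński, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, *Adv. Stud. Pure Math.*, **43** (2006), 137-177.

18. Yu. S. Ledyaev and Q. J. Zhu, Implicit multifunction theorems, *Set-Valued Anal.*, **7** (1999), 209-238.

19. T.-C. Lim, On fixed point stability for set-valued contractive mappings with applications to generalized differential equations, *J. Math. Anal. Appl.*, **110** (1985), 436-441.

20. B. S. Mordukhovich, Lipschitzian stability of constraint systems and generalized equations, *Nonlinear Anal.*, **22** (1994), 173-206.

21. T. Mostowski, Lipschitz equisingularity, *Dissertationes Math.*, **243** (1985).

22. S. B. Nadler, Jr., Multi-valued contraction mappings, *Pacific J. Math.*, **30** (1969), 475-488.

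23. A. Ornelas, Parametrization of Carathéodory multifunctions, *Rend. Sem. Mat. Univ. Padova*, **83** (1990), 33-44.

24. A. Parusiński and A. Rainer, Definable Lipschitz selections for affine-set valued maps, preprint, 2023.

25. S. M. Robinson, Stability theory for systems of inequalities, II. Differentiable nonlinear systems, *SIAM J. Numer. Anal.*, **13** (1976), 497-513.

26. S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.*, **5** (1980), 43-62.

27. R. T. Rockafellar, Lipschitzian properties of multifunctions, *Nonlinear Anal.*, **9** (1985), 867-885.

28. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

29. N. D. Yen and J.-C. Yao, Point-based sufficient conditions for metric regularity of implicit multifunctions, *Nonlinear Anal.*, **70** (2009), 2806-2815.

30. Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495-515.
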